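\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbf{R}}
\newcommand{\sm}{\setminus}
\newcommand{\cA}{\mathcal{A}}

\title{Recovering a model from its conditional sensitivity measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Mazo's theory, a sensitivity measure is the mean outcome of a factorial
experiment in which some inputs are fixed and the uncertainty left in the
output is recorded. We ask how much this experiment says about the model
before means are taken. Let $d$ inputs take $q\ge3$ values each. If
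$d\le q\ln2$ then almost every model shares all of its outcomes with a
continuum of essentially different models, for every piecewise analytic
measure of uncertainty. This lower bound is sharp to within two inputs. For
independent uniform inputs and $d\ge q\ln2+2$, the conditional variances
determine almost every model up to its sign and an additive constant. If
$d\ge q\ln2+O(\sqrt q)$, the same holds for every input distribution with
full support, however dependent. We also treat fractional experiments with
uniform inputs. Freeing one input at a time succeeds if $d>q$ and fails if
$d<q$. For $d>q$, the smallest successful fraction of the $2^d$ treatments
has size within two of $q+\log_2(d/q)$.
\end{abstract}

\section{Introduction}

A sensitivity analysis replaces a model by a summary. The model is a function
$f$ of a random vector $X=(X_1,\dots,X_d)$, and the summary describes how the
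uncertainty about $f(X)$ depends on the inputs. Two models with the same
summary cannot be told apart by any index calculated from it. To find the
limits of a method of sensitivity analysis, one may therefore ask which models
it confuses.

We study this question for the framework of Mazo~\cite{mazo}, which contains
the Sobol indices~\cite{sobol}, the Shapley effects and the quantile-based
indices. We begin by recalling it.

\subsection{The implicit factorial experiment}

Put $D=\{1,\dots,d\}$. A \emph{Dirac test} is a nonnegative functional $\phi$
of a distribution on $\R$ that vanishes exactly at the Dirac measures. The
variance is the main example. For $A\subset D$ put
\begin{equation}\label{eq:outcome}
  \tau(D|X_{D\sm A})=\phi\bigl(\Pr\{f(X)\in\cdot\,|X_{D\sm A}\}\bigr).
\end{equation}
Mazo regards the $2^d$ subsets $A$ as the treatments of a factorial experiment
and~\eqref{eq:outcome} as their outcomes. Each outcome is a function of the
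values at which the inputs outside $A$ are fixed.

The other objects built from $\phi$ in~\cite{mazo} derive from these
functions. The conditional sensitivity measures $\tau(B|X_{D\sm A})$ are
conditional expectations of them. The sensitivity measure $\tau(A)$ is the
expectation of~\eqref{eq:outcome}. The weighted factorial effects are linear
combinations of the numbers $\tau(A)$. Thus the outcomes contain all that the
framework can say about $f$ once $\phi$ is chosen.

\subsection{Can the model be recovered?}

In~\cite{mazo} the outcomes are averaged as soon as they are defined. The
theory of uncertainty functionals is also concerned with such
averages~\cite{bect}. Conditional variances have been used as diagnostics in
their own right~\cite{ratto,delloca}, but we know of no result on whether they
determine the model.

A conditional variance is a quadratic form in the table of values of $f$.
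Recovering $f$ is therefore a problem of phase retrieval. Almost every vector
of $\R^n$ is determined up to sign by $n+1$ \emph{generic} quadratic
measurements~\cite{balan,huang}. That result does not apply here, because our
forms are prescribed and highly structured. Prescribed forms also occur in
rigidity theory, where they are the squared edge lengths of a graph. There it
is well known that a surplus of equations does not guarantee uniqueness. We
borrow from that theory a criterion for uniqueness~\cite{connelly,ght} and the
use of matroid unions to calculate ranks~\cite{whiteley}. The main work is to
verify the criterion.

\subsection{Open questions}

Three questions arise. When does the experiment determine the model? Could a
better Dirac test reveal more than the variance does? And how many of the $2^d$
treatments are needed? The last question is prompted by the conclusion
of~\cite{mazo}, which points to fractional factorial experiments.

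\subsection{Main contributions}

We answer these questions for inputs with $q\ge3$ levels each. The table below
concerns the recovery of almost every model, up to sign and an additive
constant.
\begin{center}
\begin{tabular}{lll}
  experiment & impossible if & achieved if\\ \hline
  all treatments & $d\le q\ln2$ & $d\ge q\ln2+2$\\
  one input freed at a time & $d\le q-1$ & $d\ge q+1$\\
  best $r$ treatments ($d>q$) & $r\le q+\log_2(d/q)-2$ & $r\ge q+\log_2(d/q)+2$
\end{tabular}
\end{center}
The middle column holds for all input distributions with full support and all
piecewise analytic Dirac tests (translation invariant ones in the last row).
The right column is achieved by the variance with independent uniform inputs.
For such inputs, then, no other test in this class lowers the first threshold
by more than two. We also show that the first threshold is
$q\ln2+O(\sqrt q)$ for \emph{every} input distribution with full support.

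Section~\ref{sec:twins} gives the lower bounds, which come from counting
dimensions. Section~\ref{sec:tools} collects some tools. The matching upper
bounds are proved in Section~\ref{sec:complete} for the complete experiment
and in Section~\ref{sec:fractional} for fractional ones.
Section~\ref{sec:conclusion} says what is left open. The proof for dependent
inputs is in Appendix~\ref{sec:dependent}.

\section{Twin models}\label{sec:twins}

We first say what it means to recover a model. We then show when this cannot
be done.

\subsection{Definitions}

Let $q\ge2$ and $S=\{1,\dots,q\}$. Throughout, $X$ takes its values in $S^d$
and has a known distribution that gives positive probability to every point.
We say that $X$ is \emph{uniform} if all points are equally likely. A
\emph{model} is a vector $f\in\R^{S^d}$, and ``almost every'' refers to the
Lebesgue measure on that space.

Put $T=S\cup\{*\}$. We identify $u\in T^d$ with the \emph{cell}
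\[
  \{x\in S^d: x_i=u_i\text{ whenever }u_i\ne *\}.
\]
The outcome~\eqref{eq:outcome} of the treatment $A$ is the list of the numbers
$\phi(\Pr\{f(X)\in\cdot\,|X\in u\})$, where $u$ ranges over the $q^{d-|A|}$
cells whose stars are exactly at $A$. A \emph{design} $\cA$ is a nonempty
family of nonempty treatments. The \emph{complete} design contains them all.
The \emph{one-at-a-time} design contains the singletons. Given a design, let
$V(f)$ be the vector that lists all of its outcomes.

\begin{definition}[twins]
Two models $f$ and $f'$ are twins if $V(f)=V(f')$. The design
\emph{identifies} $f$ if every twin of $f$ is of the form $\pm f+c$ with $c$
constant.
\end{definition}

\begin{example}
Let $\phi$ be the variance and let the inputs be independent. If $g$ and $h$
are nonconstant and depend on disjoint sets of inputs, then $g+h$ and $g-h$
are twins. Thus, when $d\ge2$, no design identifies every model.
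\end{example}

We call $\phi$ \emph{piecewise analytic} if $V$ is real analytic on an open
set whose complement is null. This covers the variance, the tests
$\E|Y-Y'|^\alpha/2$ with $Y,Y'$ independent copies, and the rank-based and
quantile-based examples of~\cite{mazo}. For each of them $V$ is analytic
wherever the values of $f$ are distinct.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $\phi$ be piecewise analytic, and suppose that the set of models
identified by $\cA$ is not null.
\begin{enumerate}[(i)]
\item If $q\ge3$ then $(1+1/q)^d\ge2$. In particular $d>q\ln2$.
\item If $q\ge3$ and $\cA$ is the one-at-a-time design, then $d\ge q$.
\item If $\phi$ is invariant under translations, then
  $|\cA|>q+\log_2(d/q)-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
On each connected component of its domain of analyticity, the derivative of
$V$ has its largest rank outside a closed null set. Hence the rank is constant
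near almost every $f$. By the constant rank theorem, the twins near such an $f$
form a manifold whose dimension is that of the kernel of the derivative. If
$f$ is identified then this dimension is at most one. Fix such an identified
$f$. Since the derivative has rank at least $q^d-1$,
\begin{equation}\label{eq:count}
  \sum_{A\in\cA}q^{d-|A|}\ge q^d-1 .
\end{equation}

The left side of~\eqref{eq:count} is at most $(q+1)^d-q^d$. Thus
$(q+1)^d\ge2q^d-1$. Reduction modulo $q$ shows that equality is impossible for
$q\ge3$, which proves~(i). For the one-at-a-time design, \eqref{eq:count} reads
$(q-d)q^{d-1}\le1$, which proves~(ii).

To prove~(iii), list the treatments as $A_1,\dots,A_r$, with sizes
$a_1\le\dots\le a_r$. Put $s_j=a_1+\dots+a_j$ and $s_0=0$. Suppose that
$s_j<d$. Adding to $f$ a function of the inputs outside
$A_1\cup\dots\cup A_j$ leaves the first $j$ outcomes unchanged. These functions
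form a space of dimension at least $q^{d-s_j}$. On that space the derivative of
the other outcomes has a kernel of dimension at most one. Therefore
\[
  \sum_{i>j}q^{-a_i}\ge q^{-s_j}-q^{-d}\ge q^{-s_j}/2 .
\]
It follows that $q^{-a_{j+k}}>2^{-k-1}q^{-s_j}$ for some $1\le k\le r-j$. Then
$a_{j+k}\le s_j+k$, so that
\[
  s_{j+k}+2\le(k+1)s_j+k^2+2\le2^k(s_j+2).
\]
Repeating this step until the partial sum reaches $d$ gives
\begin{equation}\label{eq:doubling}
  d+2\le2^{r-j}(s_j+2).
\end{equation}
This inequality is trivial if $s_j\ge d$, so it holds for all $0\le j\le r$.

Now divide~\eqref{eq:count} by $q^d$. Each term on the left is at most $1/q$,
and hence $\sum_{i\ge q-1}q^{-a_i}\ge1/q$. So there is $j=q-2+k$, with $k\ge1$,
such that $q^{-a_j}>2^{-k}/q$. Then $a_j\le k$ and $s_j\le k(q-2+k)$.
By~\eqref{eq:doubling},
\[
  d<2^{r-q+2}\,\frac{k(q-2)+k^2+2}{2^k}\le2^{r-q+2}\,\frac{q+1}2
  \le2^{r-q+2}q. \qedhere
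\]
\end{proof}

The proof shows that, when one of these necessary conditions fails, the twins
of almost every model contain a manifold of dimension at least two. The same
count shows that, for $q\ge3$, the $2^d-1$ averaged outcomes $\tau(A)$
identify almost no model, whatever the value of $d$.

\section{From twins to linear algebra}\label{sec:tools}

From now on $\phi$ is the variance. This section reduces identification to a
linear problem and gives three tools for solving it.

Two facts are used without further mention. First, a matrix whose entries are
rational functions of $f$ has its largest rank for almost every $f$. Second,
the preimage of a null set under a surjective linear map is null.

\subsection{A criterion}

Fix a design. Let $C(f,g)$ be the vector of the covariances
$\cov(f(X),g(X)|X\in u)$ over its cells. Then $V(f)=C(f,f)$, and the
derivative of $V$ at $f$ is $2C(f,\cdot)$. Define the linear spaces
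\begin{align*}
  N(f)&=\{g:C(f,g)=0\},\\
  L(f)&=\{h:\text{for every $g$ there is $g'$ with }C(h,g)=C(f,g')\}.
\end{align*}
The next lemma is Connelly's argument~\cite{connelly}. The space $L(f)$
corresponds to the shared stress kernel of~\cite{ght}.

\begin{lemma}\label{lem:criterion}
For almost every $f$, the space $L(f)$ contains $N(f)$ and every twin of $f$.
Hence, if $L(f)=\spn(1,f)$ for almost every $f$, then almost every model is
identified.
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_m$ be a maximal algebraically independent family among the
polynomial coordinates of $V$. Every other coordinate $V_j$ satisfies an
identity $p_j(V_1,\dots,V_m,V_j)=0$, where we take $p_j\ne0$ of least degree in
its last variable. By minimality, the derivative of $p_j$ in that variable is
nonzero at $V(f)$ for almost every $f$. By the Jacobian criterion, the
differentials of $V_1,\dots,V_m$ are independent at almost every $f$. Fix $f$
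with these properties, which define an open set.

The gradients of the $p_j$ at $V(f)$ annihilate a space $W$ of dimension
exactly $m$. Differentiating the identities shows that $W$ contains the range
of $C(f',\cdot)$ for every twin $f'$. For $f'=f$ that range has dimension at
least $m$, so it equals $W$. Thus every twin lies in $L(f)$. The rank is
constant near $f$, so $N(f)$ is the tangent space at $f$ to the set of twins.
It therefore lies in $L(f)$ too.

Finally, if $cf+c'$ is a twin of $f$ and $V(f)\ne0$, then $c^2=1$.
\end{proof}

\subsection{Two uses of symmetry}

Let $\Gamma$ be the group generated by the permutations of the inputs and the
permutations of the levels of each input. It acts on models.

\begin{lemma}\label{lem:allornothing}
Let $X$ be uniform and let the design be complete or one-at-a-time. Let
$\Gamma$ act transitively on a finite set of indices $e$. Let $\ell_e(f,h)$ be
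bilinear forms such that $\ell_{\gamma e}(\gamma f,\gamma h)=\ell_e(f,h)$ for
$\gamma\in\Gamma$. Then one of the following holds.
\begin{enumerate}[(a)]
\item For almost every $f$, $\ell_e(f,h)=0$ for all $e$ and all $h\in L(f)$.
\item For almost every $f$, some $h\in L(f)$ has $\ell_e(f,h)\ne0$ for all $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outside a null set, the annihilator of the range of $C(f,\cdot)$ has a basis
that is rational in $f$. So $L(f)$ is the kernel of a matrix rational in $f$.
The form $\ell_e(f,\cdot)$ vanishes on $L(f)$ exactly when appending it to that
matrix leaves the rank unchanged. Hence it does so for almost every $f$ or for
almost no $f$. Since $L(\gamma f)=\gamma L(f)$, the answer is the same for all
$e$. In the second case (b) holds, because a real vector space is not a finite
union of proper subspaces.
\end{proof}

Let $E$ be a finite set and let $W$ be a subspace of $\R^E$. For $Y\subset E$
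let $r_W(Y)$ be the dimension of the restriction of $W$ to $Y$. Call $Y$
\emph{free} if $r_W(Y)=|Y|$. The matroid union
theorem~\cite[Chapter~42]{schrijver} states that the largest total size of $m$
disjoint free sets is
\begin{equation}\label{eq:union}
  \min_{Y\subset E}\bigl(|E\sm Y|+m\,r_W(Y)\bigr).
\end{equation}
The following consequence is standard.

\begin{lemma}\label{lem:packing}
If $r_W$ is invariant under a transitive group of permutations of $E$, then
there are $m$ disjoint free sets of total size $\min(m\dim W,|E|)$.
\end{lemma}

\begin{proof}
Let $J$ be a free set of size $\dim W$. Each image $\gamma J$ is free, so
$r_W(Y)\ge|Y\cap\gamma J|$. Averaging over $\gamma$ gives
$r_W(Y)\ge|Y|\dim W/|E|$. Substitute this in~\eqref{eq:union}.
\end{proof}

\subsection{Adding an input}

\begin{lemma}\label{lem:gluing}
Let $d\ge3$ and let the design be complete or one-at-a-time. Suppose that the
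design of the same kind identifies almost every model of $d-1$ inputs under
each conditional distribution given $X_j=a$, where $j\in D$ and $a\in S$. Then
almost every model of $d$ inputs is identified.
\end{lemma}

\begin{proof}
A twin of $f$ restricts to a twin on each slice $\{x_j=a\}$. So, for almost
every $f$, it equals $\pm f+c$ there, with a sign and a constant that may
depend on the slice. Two slices in different directions share at least two
points, and almost every $f$ takes distinct values at them. Hence all the signs
and constants agree.
\end{proof}

\section{The complete experiment}\label{sec:complete}

We now show that Theorem~\ref{thm:lower}(i) is sharp to within two inputs. In
this section the design is complete.

\begin{theorem}\label{thm:complete}
Let $X$ be uniform. If $(1-1/q)^{d-2}\le1/2$, and in particular if
$d\ge q\ln2+2$, then almost every model is identified.
\end{theorem}

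\begin{theorem}\label{thm:dependent}
There is an absolute constant $c_0$ with the following property. If
$d\ge q\ln2+c_0\sqrt q$ then, for every distribution of $X$ with full support,
almost every model is identified.
\end{theorem}

\begin{example}
With ten equally likely levels, almost no model of seven inputs is identified,
and almost every model of nine inputs is.
\end{example}

The proof has two steps. First we show that $N(f)$ is small once $d$ passes
$q\ln2$. We then add one input and show that the elements of $L(f)$ satisfy
strong constraints, which by symmetry force them into $\spn(1,f)$.

\subsection{Arrays with zero line sums}

A \emph{box} is a product $E=E_1\times\dots\times E_k$ of finite sets. A
\emph{line} is obtained by fixing all coordinates but one. Let $Z(E)$ be the
space of real arrays on $E$ whose sum along every line is zero, with $Z(E)=\R$
if $k=0$. If one element is deleted from each $E_i$, then the entries on the
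remaining box can be chosen freely and they determine the array. Hence
$\dim Z(E)=\prod_i(|E_i|-1)$.

Put $P_d=Z(T^d)$. For a model $g$ and a cell $u$ with $k$ stars, define
\[
  [g](u)=(-1)^k\E\bigl(g(X)\mathbf 1\{X\in u\}\bigr),\qquad
  \bar g(u)=\frac{[g](u)}{[1](u)}=\E(g(X)|X\in u).
\]
The map $g\mapsto[g]$ is an isomorphism from the space of models onto $P_d$.
Consequently:
\begin{equation}\label{eq:free}
  \parbox{0.8\textwidth}{if $E\subset T^d$ is a box whose sides have at most
  $q$ elements, then $f\mapsto\bar f|_E$ maps onto $\R^E$.}
\end{equation}

Products and quotients of arrays are taken entrywise. For any array $F$ on
$T^d$ put
\[
  K(F)=\{G\in P_d:FG\in P_d\}.
\]
On every cell, including those without stars, the conditional covariance of $f$
and $g$ equals $([fg]-\bar f[g])/[1]$. If $\bar f[g]$ lies in $P_d$ then it
equals $[fg]$, since the two agree on $S^d$. Therefore
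\begin{equation}\label{eq:NK}
  g\in N(f)\iff[g]\in K(\bar f).
\end{equation}
Likewise $C(h,g)=C(f,g')$ gives $\bar h[g]=[hg-fg']+\bar f[g']$, so that
\begin{equation}\label{eq:LP}
  h\in L(f)\implies\bar hP_d\subset P_d+\bar fP_d .
\end{equation}

\subsection{The kernel is small}

Let $\nu$ be the least integer such that $(1-1/q)^\nu\le1/2$.

\begin{proposition}\label{prop:kernel}
For every distribution of $X$ and almost every $f$, the following hold.
\begin{enumerate}[(i)]
\item $\dim K(\bar f)\le k_d$, where
  $k_d=\sum_{k=0}^d\binom dk\bigl(2(q-1)^k-q^k\bigr)_+$.
\item Let $o\in T^d$. If $G\in K(\bar f)$ vanishes at every $u$ that differs
  from $o$ in fewer than $\nu$ coordinates, then $G=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
First let $E$ be a box with $k$ sides of size $q$, and put $Z=Z(E)$. By
Lemma~\ref{lem:packing}, $Z$ has disjoint free sets $I$ and $J$ of total size
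$\min(2(q-1)^k,q^k)$. If $F$ is the indicator of $J$, then $FZ$ consists of all
arrays supported in $J$, so $Z+FZ$ restricts onto $\R^{I\cup J}$. Hence
$\dim(Z+FZ)\ge|I|+|J|$ for this $F$, and so for almost every $F\in\R^E$. For
such $F$,
\begin{equation}\label{eq:block}
  \dim\{G\in Z:FG\in Z\}=2\dim Z-\dim(Z+FZ)\le\bigl(2(q-1)^k-q^k\bigr)_+ .
\end{equation}

Now fix $o$ and partition $T^d$ into the blocks
\[
  E_B=\{u:u_i\ne o_i\text{ if and only if }i\in B\}\qquad(B\subset D).
\]
We regard $E_B$ as a box with $|B|$ sides of size $q$. By~\eqref{eq:free}, for
almost every $f$ the bound~\eqref{eq:block} holds on every block with
$F=\bar f|_{E_B}$.

Order the blocks so that $|B|$ is nondecreasing. Suppose that $G\in K(\bar f)$
vanishes on all blocks before $E_B$. Then so does $\bar fG$. A line of $E_B$ in
direction $i\in B$ is completed to a line of $T^d$ by one point of
$E_{B\sm\{i\}}$. Hence the restrictions of $G$ and $\bar fG$ to $E_B$ both lie
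in $Z(E_B)$. By~\eqref{eq:block}, requiring $G$ to vanish on $E_B$ as well
lowers the dimension by at most $(2(q-1)^{|B|}-q^{|B|})_+$. Summing over $B$
gives~(i). This bound is zero when $|B|\ge\nu$, which gives~(ii).
\end{proof}

\begin{lemma}\label{lem:arith}
If $n=\nu+1$ then $(q-1)k_n<q^n-(q-1)^n$.
\end{lemma}

\begin{proof}
Put $t=1-1/q$, so that $2t^{n-1}\le1<2t^{n-2}$. We have
$k_n=\sum_j\binom njq^{n-j}(2t^{n-j}-1)_+$. The term $j=0$ vanishes. For
$j\ge1$,
\[
  2t^{n-j}-1\le2t^{n-j}(1-t^{j-1})\le2t^{n-j}(j-1)/q .
\]
Using the mean of the binomial distribution, we get
\[
  \frac{(q-1)k_n}{q^n}\le2t\sum_{j\ge1}\binom njq^{-j}t^{n-j}(j-1)
  =2t\Bigl(\frac nq-(1-t^n)\Bigr).
\]
It remains to show that $2tn/q<(1+2t)(1-t^n)$. The inequality of arithmetic and
geometric means gives $1+2t\ge2\sqrt{2t}$ and
\[
  1-t^n=\frac1q\sum_{i=0}^{n-1}t^i\ge\frac nq\,t^{(n-1)/2}>\frac nq\sqrt{t/2}.
\]
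Multiply these two inequalities.
\end{proof}

\subsection{Comparing two slices}

Let $d\ge2$ and fix $j\in D$. For an array $G$ on $T^d$ and $a\in T$, let $G_a$
be the array on $T^{d-1}$ obtained by setting coordinate $j$ to $a$. If
$G\in P_d$, then each $G_a$ lies in $P_{d-1}$ and $\sum_aG_a=0$.

The slice $\bar f_a$ is itself the array of conditional means of a model with
$d-1$ inputs. For $a\in S$ this model is the restriction of $f$, under the
conditional distribution given $X_j=a$. For $a=*$ it is
$\E(f(X)|X_{D\sm\{j\}})$, under the marginal distribution. In both cases it is
a surjective linear image of $f$. So Proposition~\ref{prop:kernel} applies to
all slices of almost every $f$.

For distinct $a,b\in T$ define the array
\[
  R^j_{ab}=\frac{\bar h_a-\bar h_b}{\bar f_a-\bar f_b}.
\]
By~\eqref{eq:free}, the denominator vanishes nowhere for almost every $f$.

\begin{proposition}\label{prop:slices}
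For almost every $f$ and every $h\in L(f)$, the codimension of $K(R^j_{ab})$ in
$P_{d-1}$ is at most $\sum_{c\in T\sm\{a,b\}}\dim K(\bar f_c)$.
\end{proposition}

\begin{proof}
Given $U\in P_{d-1}$, define $G\in P_d$ by $G_a=U$, $G_b=-U$ and $G_c=0$
otherwise. By~\eqref{eq:LP} there are $G',G''\in P_d$ such that
\[
  \bar hG=G'+\bar fG''.
\]
We may choose them to depend linearly on $U$. For $c\notin\{a,b\}$ we have
$G'_c+\bar f_cG''_c=0$, and hence $G''_c\in K(\bar f_c)$. The arrays $U$ for
which all these $G''_c$ vanish therefore form a subspace whose codimension is
at most the stated sum.

For such $U$ the $G'_c$ vanish too. Thus $G'_b=-G'_a$ and $G''_b=-G''_a$, and
the two remaining slices read
\[
  \bar h_aU=G'_a+\bar f_aG''_a,\qquad \bar h_bU=G'_a+\bar f_bG''_a .
\]
Subtracting gives $R^j_{ab}U=G''_a\in P_{d-1}$. Hence $U\in K(R^j_{ab})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

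By Lemma~\ref{lem:gluing} we may assume that $d=\nu+2$. Put $n=d-1$. Write
$y^{i\to c}$ for $y$ with coordinate $i$ replaced by $c$. Consider the
differences
\begin{equation}\label{eq:flag}
  R^j_{ab}(y)-R^j_{ab}(y^{i\to*}),
\end{equation}
where $i\ne j$, $a$ and $b$ are distinct elements of $S$, and
$y\in S^{D\sm\{j\}}$. After multiplication by its two denominators,
\eqref{eq:flag} is a bilinear form in $(f,h)$. The group $\Gamma$ permutes
these forms transitively, so Lemma~\ref{lem:allornothing} applies.

Suppose that case~(b) holds. Take $h\in L(f)$ for which no
difference~\eqref{eq:flag} vanishes, and put $R=R^d_{12}$. If $U\in K(R)$ then
$U$ and $RU$ have zero line sums. So, for $y\in S^n$ and $i\le n$,
\[
  \sum_{c\in S}\bigl(R(y^{i\to c})-R(y^{i\to*})\bigr)U(y^{i\to c})=0 .
\]
All coefficients are nonzero. Hence the value of $U$ at a point of $S^n$ with a
coordinate equal to $q$ is determined by its values at points with fewer such
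coordinates. It follows that $U$ is determined by its restriction to
$\{1,\dots,q-1\}^n$. Thus $K(R)$ has codimension at least $q^n-(q-1)^n$. But
Propositions~\ref{prop:kernel} and~\ref{prop:slices} bound this codimension by
$(q-1)k_n$. This contradicts Lemma~\ref{lem:arith}.

So case~(a) holds. Let $h\in L(f)$. Each $R^j_{ab}$ with $a,b\in S$ is constant
along every line of $S^{D\sm\{j\}}$, and so equals a constant $c^j_{ab}$ there.
Take $i\ne j$ and a rectangle in $S^d$ with levels $a,b$ in direction $j$ and
$a',b'$ in direction $i$. On this rectangle, the mixed second difference of $h$
is $c^j_{ab}$ times that of $f$. It is also $c^i_{a'b'}$ times that of $f$. For
almost every $f$ the mixed difference of $f$ is nonzero. Hence all the
constants have a common value $c$, and $h-cf$ is constant. Thus
$L(f)=\spn(1,f)$, and Lemma~\ref{lem:criterion} completes the proof. \qed

\section{Fractional experiments}\label{sec:fractional}

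We now match parts~(ii) and~(iii) of Theorem~\ref{thm:lower}. In this section
$X$ is uniform. We treat the one-at-a-time design first and then use it to
start a much smaller design.

\subsection{One input at a time}

\begin{theorem}\label{thm:oat}
If $d\ge q+1$ then the one-at-a-time design identifies almost every model.
\end{theorem}

In this subsection $C$, $N$ and $L$ refer to that design, whose cells are the
lines of $S^d$. Let $\partial_if$ be $f$ minus its average over coordinate $i$.
On a line in direction $i$, the covariance of $f$ and $g$ is the average of
$(\partial_if)g$. We need two propositions.

\begin{proposition}\label{prop:oatkernel}
If $d=q$ then $\dim N(f)\le q^{q-2}$ for almost every $f$.
\end{proposition}

\begin{proof}
Let $n_d$ be the least value of $\dim N(f)$ over models of $d$ inputs. It is
attained almost everywhere, and $n_1=q-1$. We claim that
\begin{equation}\label{eq:oatrec}
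  n_{d+1}\le\max(n_d,\;qn_d-q^d).
\end{equation}

For each $Y\subset S^d$, the number $r_{N(f)}(Y)$ is a difference of ranks of
matrices polynomial in $f$. It is therefore constant almost everywhere, and by
symmetry this constant is the same for $Y$ and $\gamma Y$. Choose $f_0$ that
attains all these constants and put $W=N(f_0)$. By Lemma~\ref{lem:packing}, $W$
has disjoint free sets $I_1,\dots,I_{q-1}$ of total size
$\min((q-1)n_d,q^d)$. Let $w_a$ be the indicator of $I_a$ for $a<q$, and let
$w_q=-\sum_{a<q}w_a$.

Define a model of $d+1$ inputs by $f(y,a)=f_0(y)+\varepsilon w_a(y)$. For
$\varepsilon\ne0$, a model $g$ with slices $g_1,\dots,g_q$ lies in $N(f)$ if
and only if
\[
  C(f_0+\varepsilon w_a,g_a)=0\quad(a\in S),\qquad
  \sum_{a<q}w_a(g_a-g_q)=0 .
\]
Consider this linear system at $\varepsilon=0$. The first equations say that
every $g_a$ lies in $W$. The last says that $g_a-g_q$ vanishes on $I_a$ for
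each $a<q$, which gives $\sum_a|I_a|$ independent conditions. The solution space
therefore has dimension $qn_d-\min((q-1)n_d,q^d)$. For small $\varepsilon$ it
is no larger. This proves~\eqref{eq:oatrec}.

By induction, $n_d\le(q-d)q^{d-1}$ for $1\le d\le q-1$. In particular
$n_{q-1}\le q^{q-2}$, and one more use of~\eqref{eq:oatrec} gives
$n_q\le q^{q-2}$.
\end{proof}

\begin{proposition}\label{prop:plane}
For almost every $f$ on $S^2$, the solutions $h$ of
$\partial_1h\,\partial_2f=\partial_2h\,\partial_1f$ are the elements of
$\spn(1,f)$.
\end{proposition}

\begin{proof}
It suffices to find one $f$ whose solution space has dimension two. Take
$f(x,y)=v(x)+\varepsilon w(y)$, where $v$ and $w$ have mean zero and vanish
nowhere, and $\varepsilon\ne0$. If $h$ is a solution, then
$\partial_1h=\rho v$ and $\partial_2h=\varepsilon\rho w$ for some function
$\rho$. We have
\[
  v\,\partial_2\rho=\varepsilon w\,\partial_1\rho,\qquad
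  \sum_yw(y)^2\,\partial_1\rho(x,y)=0\quad(x\in S).
\]
The first equation is $\partial_2\partial_1h=\partial_1\partial_2h$. For the
second, multiply the first by $w$, sum over $y$, and use
$\sum_yw\,\partial_2\rho=\sum_yw\rho=\varepsilon^{-1}\sum_y\partial_2h=0$.

At $\varepsilon=0$ these two equations force $\partial_2\rho=0$ and then
$\partial_1\rho=0$, so their solutions are the constants. The same is therefore
true for small $\varepsilon$. Then $\rho$ and $h-\rho f$ are constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oat}]
By Lemma~\ref{lem:gluing} we may assume that $d=q+1$. For almost every $f$ no
$\partial_if$ has a zero. Apply Lemma~\ref{lem:allornothing} to the forms
\[
  \partial_ih(x)\,\partial_jf(x)-\partial_jh(x)\,\partial_if(x)
  \qquad(x\in S^d,\ i\ne j).
\]

Suppose that case~(b) holds, and take $h\in L(f)$ at which none of them
vanishes. For $g$ supported in the slice $\{x_d=1\}$, choose $g'$, linear in
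$g$, with $C(h,g)=C(f,g')$. For $a\ne1$ the slice $g'(\cdot,a)$ lies in
$N(f(\cdot,a))$. By Proposition~\ref{prop:oatkernel}, the $g$ for which all
these slices vanish form a subspace of codimension at most $(q-1)q^{q-2}$.

For such $g$, the lines in direction $d$ give
$(\partial_dh)g=(\partial_df)g'$. Each line $\lambda$ in direction $1$ within
$\{x_d=1\}$ then gives
\[
  \sum_{x\in\lambda}\Bigl(\partial_1h(x)
  -\partial_1f(x)\frac{\partial_dh(x)}{\partial_df(x)}\Bigr)g(x)=0 .
\]
The coefficients are nonzero and the lines are disjoint. So these are $q^{q-1}$
independent conditions, which is more than the codimension allows.

Hence case~(a) holds. For $h\in L(f)$, the ratio
$\rho=\partial_ih/\partial_if$ does not depend on $i$. By
Proposition~\ref{prop:plane} it is constant on each cell with two stars, and so
it is constant. Then $h-\rho f$ is constant. Now apply
Lemma~\ref{lem:criterion}.
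\end{proof}

\subsection{The smallest design}

\begin{theorem}\label{thm:smallest}
Let $d\ge q+1$. The least size $r$ of a design that identifies almost every
model satisfies
\[
  q+\log_2(d/q)-2<r\le q+1+\Bigl\lceil\log_2\frac{d-1}q\Bigr\rceil
  <q+\log_2(d/q)+2 .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(iii). For the upper bound, say that
a design \emph{settles} $B\subset D$ if, for almost every $f$, every twin is of
the form $\sigma f+c$. Here $\sigma$ and $c$ are functions that do not depend
on $x_B$, and $\sigma$ takes the values $\pm1$. Theorem~\ref{thm:oat}, applied
for each value of the other inputs, shows that the singletons of
$\{1,\dots,q+1\}$ settle that set.

Suppose that $B$ is settled. Add a treatment $A\subset D\sm B$ with
$1\le|A|<|B|$. We claim that $A\cup B$ is then settled. Fix the inputs outside
$A\cup B$ and put $n=q^{|A|}$. Then $f$ is a matrix with $q^{|B|}\ge n+2$ rows
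in $\R^n$, while $\sigma$ and $c$ are vectors of $\R^n$. Write $\var v$ for the
variance of the entries of $v\in\R^n$. The new treatment says that the
polynomial
\[
  Q(v)=\var(\sigma v+c)-\var v
\]
vanishes at every row.

For fixed $\sigma$, whatever $c$ is, $Q$ lies in the span of the affine
functions and of $\var(\sigma v)-\var v$. This space has dimension at most
$n+2$. So, for almost every choice of $n+2$ points, none of its nonzero
elements vanishes at all of them. There are finitely many $\sigma$, and hence
$Q=0$ for almost every $f$. Taking $v=0$ shows that the vector $c$ is constant.
Taking $v=(1,\dots,1)$ then shows that $\sigma$ is constant. This proves the
claim.

Thus one more treatment can double $|B|-1$. We start from $|B|-1=q$ and reach
$B=D$ after $\lceil\log_2((d-1)/q)\rceil$ steps.
\end{proof}

\begin{example}
Take one hundred inputs with ten levels each. Fifteen of the $2^{100}$
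treatments identify almost every model, and no eleven do.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The experiment introduced in~\cite{mazo} has two regimes. Below $q\ln2$ inputs,
it leaves almost every model undetermined, and changing to another piecewise
analytic Dirac test does not help. Slightly above $q\ln2$ inputs, the variance
already determines almost every model up to sign and translation. The loss of
information in the Sobol indices of such a model is then due entirely to
averaging the outcomes.

Some gaps remain. For uniform inputs, our results leave at most two values of
$d$ undecided for the complete design, and the value $d=q$ for the
one-at-a-time design. We do not know whether the term $\sqrt q$ in
Theorem~\ref{thm:dependent} can be replaced by a constant.

Our results also assume exact outcomes. Each outcome is a whole function of the
fixed inputs, so Theorem~\ref{thm:smallest} counts treatments and not
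evaluations of $f$. We have given neither an algorithm for the recovery nor a
bound on its sensitivity to estimation errors.

\appendix

\section{Dependent inputs}\label{sec:dependent}

We prove Theorem~\ref{thm:dependent}. The design is complete.
Propositions~\ref{prop:kernel} and~\ref{prop:slices} hold for every
distribution, but Lemma~\ref{lem:allornothing} is no longer available. We
replace it by an iteration that shrinks the kernel as inputs are added.

Let $\kappa_d$ be the almost sure value of $\dim K(\bar f)$, maximized over the
distributions on $S^d$ with full support. Put
\[
  s_d=6d^2q^{4-d}\kappa_{d-1}.
\]

\begin{lemma}\label{lem:sparse}
Let $d\ge2$. For almost every $f$, every $h\in L(f)$ can be written as
$cf+c'+h_0$, where $c$ and $c'$ are constants and $[h_0]$ is nonzero on at most
a fraction $s_d$ of $T^d$.
\end{lemma}

\begin{proof}
We may assume that $s_d<1$. Put $n=d-1$ and let $R=R^j_{ab}$, with $a,b\in T$
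distinct. By Proposition~\ref{prop:slices}, the codimension of $K(R)$ is at
most $q\kappa_{d-1}$.

The lines of $T^n$ in a given direction are indexed by $T^{n-1}$. Consider the
$q^{n-1}$ lines indexed by a box with sides of size $q$. On these lines, an
element of $P_n$ can be prescribed freely, subject to a zero sum on each. Every
one of them on which $R$ is not constant therefore imposes an independent
condition on the elements of $K(R)$. Averaging over the boxes shows that $R$ is
nonconstant on at most a fraction $q\kappa_{d-1}/q^{n-1}$ of the lines in each
direction.

Join two independent uniform points of $T^n$ by changing one coordinate at a
time. Each step lies on a uniformly distributed line. So $R$ differs at the two
points with probability at most $\eta=dq^{3-d}\kappa_{d-1}$. Hence $R^j_{ab}$
equals a constant $c^j_{ab}$ outside a fraction $\eta$ of $T^n$.

Take $i\ne j$, levels $a,b$ in direction $j$, and levels $a',b'$ in direction
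$i$. Choose the other coordinates uniformly to get a random rectangle in $T^d$.
Each side carries a value of $R^j_{ab}$ or $R^i_{a'b'}$, and that value is
exceptional with probability at most $(q+1)\eta$. Since
$4(q+1)\eta\le s_d<1$, some rectangle has no exceptional side.
By~\eqref{eq:free}, for almost every $f$ the mixed second difference of
$\bar f$ is nonzero on every rectangle. As in the proof of
Theorem~\ref{thm:complete}, all the $c^j_{ab}$ then have a common value $c$.

Resampling one coordinate of a uniform point of $T^d$ now changes
$\bar h-c\bar f$ with probability at most $\eta$. By the same joining argument,
$\bar h-c\bar f$ equals a constant $c'$ outside a fraction $d\eta\le s_d$ of
$T^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dependent}]
A nonzero element of $P_d$ has at least two nonzero slices, and so by induction
at least $2^d$ nonzero entries. Hence $h_0=0$ in Lemma~\ref{lem:sparse} if
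$s_d(q+1)^d<2^d$, that is, if
\begin{equation}\label{eq:goal}
  6d^2q^4(1+1/q)^d\kappa_{d-1}<2^d .
\end{equation}
Suppose that~\eqref{eq:goal} holds for some $d\ge2$. By
Lemmas~\ref{lem:criterion} and~\ref{lem:gluing}, almost every model with at
least $d$ inputs is then identified, under every distribution with full
support.

We next derive a recursion for $\kappa_d$. A vector space contained in a finite
union of subspaces is contained in one of them. So in Lemma~\ref{lem:sparse} we
may take every $[h_0]$ to be supported in one set $Y$, with
$|Y|\le s_d(q+1)^d$. Since $N(f)\subset L(f)$, it follows from~\eqref{eq:NK}
that the elements of $K(\bar f)$ supported in $Y$ have codimension at most two
in $K(\bar f)$. By Proposition~\ref{prop:kernel}(ii), for each $o$ their
dimension is at most the number of points of $Y$ that differ from $o$ in fewer
than $\nu$ coordinates. Averaging over $o\in T^d$ gives
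\begin{equation}\label{eq:rec}
  \kappa_d\le2+6d^2q^4\beta_d\,\kappa_{d-1},\qquad
  \beta_d=\sum_{k<\nu}\binom dkq^{k-d}.
\end{equation}

Let $q$ be large and put $M=\lceil3\sqrt q\,\rceil$. Since
$\nu=q\ln2+O(1)$, we have $\nu+M+1\le q$. For $d=\nu+m$ with $1\le m\le M$, we
have $\beta_d\le\sum_{j>m}1/j!\le1/m!$. If $\kappa_d>4$, then~\eqref{eq:rec}
gives $\kappa_d\le12q^6\kappa_{d-1}/m!$. Suppose that $\kappa_{\nu+m}>4$ for
all these $m$. Since $\kappa_\nu\le q^q$, we would get
\[
  \ln\kappa_{\nu+M}\le q\ln q+M\ln(12q^6)-\sum_{m=1}^M\ln m!
  =\Bigl(1-\frac94+o(1)\Bigr)q\ln q<0,
\]
which is absurd. So $\kappa_{\nu+m}\le4$ for some $m\le M$. Take $d=\nu+m+1$.
The left side of~\eqref{eq:goal} is then at most $72q^6$, which is less than
$2^d$ for large $q$. As $d\le q\ln2+3\sqrt q+O(1)$, this proves the theorem for
all $q$ above an absolute constant.

For each of the finitely many remaining $q$, the number $\beta_d$ decays
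exponentially in $d$. By~\eqref{eq:rec} the sequence $\kappa_d$ is bounded.
Since $1+1/q\le3/2$, \eqref{eq:goal} holds for some $d$. Enlarging $c_0$ covers
these values of $q$.
\end{proof}

\end{document}
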